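# Only Ties Are Expensive: Optimal Rates for Pareto Active Learning with Smooth Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of an $\boldsymbol\epsilon$-accurate Pareto set of an $m$-objective function drawn from a Gaussian process (GP) and observed with noise. Nika, Elahi, Ararat and Tekin bound the sample complexity by the cost of learning the function on the whole design space. For a Matérn-$\nu$ prior on $[0,1]^D$, their bound is $\tilde O(\epsilon^{-2-D/\nu})$. We give an algorithm that retains both of their bounds, but pays only for comparisons between nearly tied, nearly Pareto optimal designs. For $\nu>3$, its expected number of evaluations is
$$\tilde O\big(\epsilon^{-2-\min\{D-1,\,m-2\}/\nu}\big),$$
and we prove that no algorithm has a smaller exponent. In particular, two objectives cost $\tilde\Theta(\epsilon^{-2})$ evaluations in every fixed dimension. For $2<\nu\le3$, we determine the exponent when $D<m$, and to within $1/\nu$ otherwise.

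## 1 Introduction

When objectives conflict and experiments are costly, one wants a set of designs that represents every efficient trade-off and contains no clearly inferior design. Pareto active learning (PAL) asks how many noisy evaluations are needed to find such a set with accuracy $\epsilon$.

Nika et al. (2025, Theorem 1) treat GP samples on a compact metric space. They show that
$$\tilde O\big(\min\{g(\epsilon),\ \epsilon^{-2-\bar D/\alpha}\}\big),\qquad g(\epsilon)=\min\{T:\sqrt{\gamma_T/T}<\epsilon\},\tag{1}$$
evaluations suffice. Here $\gamma_T$ is the maximum information gain, $\bar D$ is any number above the metric dimension, and $\alpha\le1$ is a Hölder exponent. With the Matérn estimate $\gamma_T=\tilde O(T^{D/(2\nu+D)})$ (Vakili et al., 2021), the exponent in (1) is $2+D/\nu$.

Either budget in (1) is enough to estimate the function everywhere, and identification needs less. The Pareto set of a generic smooth function has dimension at most $\min\{D,m-1\}$. Along most of it, approximate derivatives already certify near-optimality. Accurate values are needed only where two separate designs are tied, for instance where two branches of the front cross. A tie imposes one more equation and so removes one more dimension.

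**Main contribution.** We turn this picture into matching bounds.

- Under the assumptions of Nika et al., our algorithm, Pairwise $\boldsymbol\epsilon$-PAL, has a sample complexity bound that depends on the ties of the sample path. It also satisfies (1) (Theorem 1).
- For Matérn-type priors on a box, with possibly dependent objectives, it lowers the exponent $2+D/\nu$ for every $D\ge1$, $m\ge2$ and $\nu>2$ (Theorem 2).
- The new exponent is optimal for each such prior when $\nu>3$ or $D<m$ (Theorem 3).

The main difficulty is counting ties. The two designs may be arbitrarily close, they may lie on different faces of the box, and their optimality conditions may be ill-conditioned. We handle all of these cases without assuming any regularity of the realized Pareto set.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the algorithm, Section 5 states the bounds, and Section 6 discusses computation. Section 7 concludes. All proofs are in the appendix.

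## 2 Related work

### 2.1 Pareto set identification

Zuluaga et al. (2016) and Korkmaz et al. (2024) prove information-type bounds for finite design sets. Nika et al. (2025) cover compact spaces and are our point of comparison. Auer et al. (2016) give gap-dependent bounds for unstructured arms, and we use their domination margin. Kone et al. (2025) combine these gaps with G-optimal design in a finite linear model.

**Table 1.** Exponents of $1/\epsilon$ for Matérn-$\nu$ priors on $[0,1]^D$.

| Regime | Nika et al. (2025) | Our upper bound | Our lower bound |
|---|---|---|---|
| $D<m$, $\nu>2$ | $2+D/\nu$ | $2+(D-1)/\nu$ | $2+(D-1)/\nu$ |
| $D\ge m$, $\nu>3$ | $2+D/\nu$ | $2+(m-2)/\nu$ | $2+(m-2)/\nu$ |
| $D\ge m$, $2<\nu\le3$ | $2+D/\nu$ | $2+(m-1)/\nu$ | $2+(m-2)/\nu$ |

### 2.2 Experimental design

Elimination in rounds, with evaluations chosen to estimate differences, comes from Soare et al. (2014) and Fiez et al. (2019). Camilleri et al. (2021) give a kernel version. Our algorithm adapts this scheme to Pareto domination. The main new work is the analysis of its cost under the prior.

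### 2.3 Geometry of sample paths

For one objective, Scarlett (2018), Iwazaki (2025), and Takeno and Iwazaki (2026) beat the information-type regret bound by using the shape of the path near its maximizer. Grill et al. (2018) count near-optimal points of Brownian motion in expectation. The qualitative geometry of generic Pareto sets goes back to Smale (1973); see also Lovison and Pecci (2014). Savings from sampling near a boundary are known in active classification (Castro and Nowak, 2008) and scalar region identification (Zheng et al., 2026).

We also borrow two devices. Divided differences remove the degeneracy of Gaussian vectors at nearby points, as in Ancona and Letendre (2021). Localized bumps give lower bounds, as in Scarlett et al. (2017).

## 3 Background and formulation

Let $m\ge2$ and let $(\mathcal X,d)$ be a compact metric space. We write $\preceq$ for the componentwise order, $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\Sigma_n$ for the probability simplex in $\mathbb R^n$. The constant $C$ may change from line to line. It depends on the design space, the prior, $\sigma$ and $\bar D$, but not on $\epsilon$ or $\delta$.

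### 3.1 Multi-objective optimization

Let $f:\mathcal X\to\mathbb R^m$ be continuous. Fix $\boldsymbol\epsilon\in\mathbb R^m$ with $\epsilon=\min_j\epsilon^j\in(0,1/2]$. The following is an equivalent form of the criterion of Nika et al.

**Definition 1.** A set $\hat P\subseteq\mathcal X$ is an *$\boldsymbol\epsilon$-accurate Pareto set* for $f$ if

- (P1) there are no $z\in\hat P$ and $x\in\mathcal X$ with $f(z)+2\boldsymbol\epsilon\preceq f(x)$;
- (P2) for every $x\in\mathcal X$, some $z\in\hat P$ satisfies $f(x)\preceq f(z)+\boldsymbol\epsilon$.

**Definition 2.** Let $\Delta(x,y)=\min_j(f^j(y)-f^j(x))$ and $\Delta(x)=\max_y\Delta(x,y)$. The set of *$\eta$-ties* is
$$\mathcal T_\eta=\{(x,y)\in\mathcal X^2:\ \Delta(x)\le\eta,\ \Delta(x,y)\ge-\eta\}.$$

In a tie, $x$ is nearly Pareto optimal and $y$ is nearly as good as $x$ in every objective.

### 3.2 Prior knowledge on $f$

The function $f$ is a centered $m$-output GP with known covariance $\boldsymbol k$. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2I_m)$ noise, where $\sigma>0$. An algorithm makes $\tau$ adaptively chosen evaluations and returns a compact set $\hat P$. The posterior is Gaussian, and its covariance depends only on where the evaluations were made.

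### 3.3 Information gain and comparison cost

Let $\gamma_T$ be the largest mutual information between $f$ and the observations at $T$ fixed designs.

A *batch* $\xi$ is a finite multiset of designs. Let $\mathrm{sd}_\xi(x,y)$ be the maximum over $j$ of the standard deviation of $f^j(y)-f^j(x)$, given the observations at $\xi$. The *comparison cost* of $\mathcal B\subseteq\mathcal X^2$ at precision $t$ is
$$M(\mathcal B,t)=\min\{|\xi|:\ \mathrm{sd}_\xi(x,y)\le t\text{ for all }(x,y)\in\mathcal B\}.$$
It is monotone and subadditive in $\mathcal B$.

## 4 Pairwise $\boldsymbol\epsilon$-PAL algorithm

**Intuition.** The algorithm keeps a list of open questions of the form "does $y$ beat $x$ by $\epsilon$ in every objective?". It samples only to answer them. A design can therefore be accepted while its own value is still poorly known.

### 4.1 Modeling

Given $\delta\in(0,1/2]$, choose a finite set $Z\subseteq\mathcal X$ for which the event
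$$\mathcal F_1=\{\forall x\in\mathcal X\ \exists z\in Z:\ \|f(x)-f(z)\|_\infty\le\epsilon\}$$
has probability at least $1-\delta/2$. We take the net of Lemma 1, which has $\log|Z|\le C\log\frac1{\epsilon\delta}$. Set
$$K=\lceil\log_2(1/\epsilon)\rceil,\quad \beta=2\log\frac{4m(K+1)|Z|^2}{\delta},\quad \eta_k=2^{K-k}\epsilon,\quad t_k=\frac{\eta_k}{4\sqrt\beta}.$$
Start with the candidates $\mathcal A_0=Z$ and the open pairs $\mathcal B_0=Z^2$. Each round $k=0,\dots,K$ has three phases.

### 4.2 Evaluating phase

Evaluate a batch that attains $M(\mathcal B_k,t_k)$. With $\mu_k$ the posterior mean given all data so far, put $\hat\Delta_k(x,y)=\min_j(\mu_k^j(y)-\mu_k^j(x))$.

### 4.3 Discarding phase

Remove the candidates that are confidently dominated:
$$\mathcal A_{k+1}=\{x\in\mathcal A_k:\ \hat\Delta_k(x,y)\le\eta_k/4\text{ whenever }(x,y)\in\mathcal B_k\}.$$

### 4.4 Closing phase

Keep only the questions that remain unanswered:
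$$\mathcal B_{k+1}=\{(x,y)\in\mathcal B_k:\ x\in\mathcal A_{k+1},\ \hat\Delta_k(x,y)\ge\epsilon-\eta_k/4\}.$$

### 4.5 Termination

After round $K$, return $\hat P=\mathcal A_{K+1}$.

## 5 Sample complexity bounds

The first assumption is that of Nika et al., without their tree of partitions.

**Assumption 1.** The space $\mathcal X$ has finite metric dimension $D_1$. Thus, for $\bar D>D_1$ and $r\le1$, it has an $r$-net of size at most $Cr^{-\bar D}$. For some $\alpha\in(0,1]$ and all $j,x,y$, we have $\mathbb E(f^j(x)-f^j(y))^2\le C_{\boldsymbol k}^2d(x,y)^{2\alpha}$ and $k^{jj}(x,x)\le1$.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Pairwise $\boldsymbol\epsilon$-PAL returns an $\boldsymbol\epsilon$-accurate Pareto set and*
$$\tau\le M(\mathcal X^2,t_0)+\sum_{k=1}^K M(\mathcal T_{2\eta_k},t_k).\tag{2}$$
*Moreover, for each $\bar D>D_1$, every run satisfies*
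$$\tau\le\sum_{k=0}^KM(\mathcal X^2,t_k)\le\min\Big\{\tfrac43T_\gamma+K+1,\ C\big(\sqrt\beta/\epsilon\big)^{2+\bar D/\alpha}\Big\},\tag{3}$$
*where $T_\gamma$ is the least $T\ge1$ with $128\beta\gamma_T/T\le\epsilon^2\log(1+\sigma^{-2})$.*

Bound (3) recovers (1). The next theorem shows that (2) is polynomially smaller for Matérn-type priors.

**Assumption 2.** We have $\mathcal X=[0,1]^D$ and $k^{jj}(x,x)\le1$. The function $f$ is the restriction of a stationary GP on $\mathbb R^D$. For some $\nu>2$, the eigenvalues of its spectral density matrix lie between two positive multiples of $(1+|\omega|^2)^{-\nu-D/2}$.

This covers independent Matérn-$\nu$ objectives with arbitrary length scales, and their invertible linear mixtures. It implies Assumption 1 with $\alpha=1$ and $D_1=D$.

**Theorem 2 (main theorem).** *Let Assumption 2 hold, and put*
$$\chi=\begin{cases}\min\{D-1,\ m-2\},&\nu>3,\\ \min\{D-1,\ m-1\},&2<\nu\le3.\end{cases}$$
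*Run Pairwise $\boldsymbol\epsilon$-PAL with $\delta\epsilon^{D+3}$ in place of $\delta$. It returns an $\boldsymbol\epsilon$-accurate Pareto set with probability at least $1-\delta$, and*
$$\mathbb E\,\tau\le C\,\epsilon^{-2-\chi/\nu}\Big(\log\frac1{\epsilon\delta}\Big)^{C}.$$

*Sketch of the proof.* At accuracy $\eta$, the function is a polynomial on each cube of side $r=\eta^{1/\nu}$, so a cube costs about $\eta^{-2}$ evaluations. It remains to count the cubes that contain tied designs. After a small displacement, tied designs satisfy approximate Karush–Kuhn–Tucker (KKT) equations. We discretize the designs and the multipliers, and bound the probability that each choice solves these equations. Using the equations at one design gives $\tilde O(r^{1-D})$ cubes. Using them at both designs gives $\tilde O(r^{2-m})$ cubes. Ties between designs closer than $r$ are more common, but they can be resolved on coarser cubes. Appendix B gives the full proof.

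**Theorem 3.** *Let Assumption 2 hold. There are $c,\delta_0,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\boldsymbol\epsilon=\epsilon\mathbf 1$. Every algorithm that returns an $\boldsymbol\epsilon$-accurate Pareto set with probability at least $1-\delta_0$ satisfies*
$$\mathbb P(\tau>T)\ge\delta_0,\qquad\text{where }T=c\big(\epsilon\log(1/\epsilon)\big)^{-2-\min\{D-1,\,m-2\}/\nu}.$$
*In particular, $\mathbb E\,\tau\ge\delta_0T$.*

**Remark 1.** Theorem 2 bounds an expectation over the prior and the noise. By Markov's inequality, the same bound multiplied by $1/\delta$ holds with probability at least $1-\delta$. The exponent therefore improves at every fixed confidence level. Bound (3), which is polylogarithmic in $1/\delta$, holds for the same run.

**Remark 2.** The exponent stops growing with $D$, but the constants and the power of the logarithm still depend on $D$. Theorem 2 uses the geometry of the box and is not claimed for arbitrary subsets of it.

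## 6 Computational complexity

Finding a smallest batch may be expensive, but Theorem 2 does not need one. Rounds $0$ and $1$ can use the net batches of Appendix A.3. Later rounds can split $\mathcal B_k$ into the distance classes of Appendix B.4 and use the explicit batches of Lemma 5. The proof of Theorem 2 applies to these batches as well. For a fixed prior, the running time is then polynomial in $1/\epsilon$ and $\log(1/\delta)$.

## 7 Conclusion

For smooth Matérn-type priors on a box, the cost of Pareto identification is set by the dimension of the ties, $\min\{D-1,m-2\}$. We have not determined the exact exponent for $2<\nu\le3$ with $D\ge m$. For $\nu\le2$, Theorem 1 applies, but we have not evaluated (2).

## References

- M. Ancona and T. Letendre. Zeros of smooth stationary Gaussian processes. *Electron. J. Probab.*, 2021.
- P. Auer, C.-K. Chiang, R. Ortner and M. Drugan. Pareto front identification from stochastic bandit feedback. *AISTATS*, 2016.
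- V. I. Bogachev. *Gaussian Measures*. AMS, 1998.
- R. Camilleri, J. Katz-Samuels and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Trans. Inf. Theory*, 2008.
- T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.
- J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
- C. Kone, E. Kaufmann and L. Richert. Bandit Pareto set identification in a multi-output linear model. *AISTATS*, 2025.
- İ. O. Korkmaz, Y. C. Yıldırım, Ç. Ararat and C. Tekin. Vector optimization with Gaussian process bandits. arXiv:2412.02484, 2024.
- A. Lovison and F. Pecci. Hierarchical stratification of Pareto sets. arXiv:1407.1755, 2014.
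- A. Nika, S. Elahi, Ç. Ararat and C. Tekin. Beyond grids: Multi-objective Bayesian optimization with adaptive discretization. *TMLR*, 2025. arXiv:2006.14061.
- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- S. Smale. Global analysis and economics I. In *Dynamical Systems*, Academic Press, 1973.
- M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.
- S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
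- Y. Zheng, H. Wang, W. Wang and S. H. Ng. Simultaneous near-optimal region identification in continuous simulation optimization. arXiv:2611.13489, 2026.
- M. Zuluaga, A. Krause and M. Püschel. $\epsilon$-PAL: An active learning approach to the multi-objective optimization problem. *JMLR*, 2016.

# Appendix

## A The proof of Theorem 1

### A.1 Two good events

**Lemma 1.** *There is a set $Z$ with $\log|Z|\le C\log\frac1{\epsilon\delta}$ and $\mathbb P(\mathcal F_1)\ge1-\delta/2$. Moreover, the event*
$$\mathcal F_2=\{|\hat\Delta_k(x,y)-\Delta(x,y)|\le\eta_k/4\ \text{ for all }k\le K,\ (x,y)\in\mathcal B_k\}$$
*has probability at least $1-\delta/2$.*

*Proof.* By Dudley's entropy bound, $f$ has a version with $\alpha/2$-Hölder paths. By Fernique's theorem, its Hölder constant is at most $C\sqrt{\log(4/\delta)}$ with probability at least $1-\delta/2$ (see Bogachev, 1998). Take $Z$ to be a smallest net of radius $\big(\epsilon/(C\sqrt{\log(4/\delta)})\big)^{2/\alpha}$.

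Now condition on the data through round $k$. For $(x,y)\in\mathcal B_k$, the error of $\mu_k^j(y)-\mu_k^j(x)$ is a centered Gaussian with standard deviation at most $t_k$. Its absolute value exceeds $\eta_k/4$ with probability at most $2e^{-\beta/2}$. A union bound over $j,k,x,y$ finishes the proof. ∎

### A.2 Accuracy and the bound in terms of ties

**Lemma 2.** *On $\mathcal F_1\cap\mathcal F_2$, the output is $\boldsymbol\epsilon$-accurate, and $\mathcal B_k\subseteq\mathcal T_{2\eta_k}$ for $1\le k\le K$.*

*Proof.* A discarded design $x$ has $\Delta(x,y)>0$ for some $y\in Z$. Hence the Pareto optimal points of $Z$ all survive, and $\mathcal F_1$ gives (P2).

By induction on $k$, the closing rule gives
$$x\in\mathcal A_k,\quad y\in Z,\quad \Delta(x,y)\ge\epsilon\quad\Longrightarrow\quad(x,y)\in\mathcal B_k.\tag{4}$$
A pair in $\mathcal B_{K+1}$ would satisfy $3\epsilon/4\le\hat\Delta_K\le\epsilon/4$, so $\mathcal B_{K+1}$ is empty. By (4) and $\mathcal F_1$, every $x\in\hat P$ has $\Delta(x)<2\epsilon$. This gives (P1).

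Let $(x,y)\in\mathcal B_k$ with $1\le k\le K$. The closing rule gives $\Delta(x,y)\ge\epsilon-\eta_{k-1}/2\ge-\eta_k$. For any $y'\in Z$, (4) shows that either $\Delta(x,y')<\epsilon\le\eta_k$ or $(x,y')\in\mathcal B_{k-1}$. In the second case, the survival of $x$ gives $\Delta(x,y')\le\eta_{k-1}/2=\eta_k$. Therefore $\Delta(x)\le\eta_k+\epsilon\le2\eta_k$. ∎

Since $\tau=\sum_kM(\mathcal B_k,t_k)$, this proves (2).

### A.3 The information-type and dimension-type bounds

Choose $T$ designs greedily, each time maximizing the largest marginal posterior variance. Let $v_T\le1$ be the largest such variance at the end. For positive semidefinite $V$ we have $\det(I+V)\ge1+\max_jV_{jj}$. The chain rule for mutual information then gives
$$\gamma_T\ge\tfrac T2\log(1+\sigma^{-2}v_T)\ge\tfrac T2v_T\log(1+\sigma^{-2}).$$
For this batch, $\mathrm{sd}_\xi\le2\sqrt{v_T}$. As $\gamma_T$ is nondecreasing, it follows that $M(\mathcal X^2,t_k)\le\lceil4^{k-K}T_\gamma\rceil$.

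Alternatively, evaluate each point of a $(t/(4C_{\boldsymbol k}))^{1/\alpha}$-net $\lceil16\sigma^2/t^2\rceil$ times. The sample mean at the nearest net point estimates $f^j(x)$ with root mean square error at most $t/2$. The posterior mean does at least as well, so
$$M(\mathcal X^2,t)\le Ct^{-2-\bar D/\alpha}\qquad(t\le1).\tag{5}$$
Summing either estimate over $k$ proves (3). ∎

## B The proof of Theorem 2

For $g:\mathcal X\to\mathbb R^m$, let $\nabla g$ be the $D\times m$ matrix of gradients, so that $\nabla g(x)w=\nabla(w\cdot g)(x)$. Let
$$\mathsf N(x)=\{\lambda\in\mathbb R^D:\ \lambda_i=0\text{ whenever }0<x_i<1\}.$$

### B.1 Preliminary results

We use three standard facts. The first two hold under Assumption 2.

- **(F1)** For each integer $n<\nu$, the paths are $C^n$. By Fernique's theorem, $\mathbb P(\|f\|_{C^n(\mathcal X)}>R)\le Ce^{-R^2/C}$.
- **(F2)** The Cameron–Martin space $\mathcal H$ of $f$ consists of the restrictions to $\mathcal X$ of functions in the Sobolev space $H^{\nu+D/2}(\mathbb R^D;\mathbb R^m)$, with equivalent norm. In particular, cubic polynomial maps with bounded coefficients have bounded norm. For fixed $\psi\in C_c^\infty$ and $r\le1$, we have $\|\psi((\cdot-x)/r)\mathbf 1\|_{\mathcal H}\le Cr^{-\nu}$.
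- **(F3)** Let $S$ be a semialgebraic set of dimension at most $n$, and let $0<\theta\le R$. The part of $S$ in a ball of radius $R$ can be split into at most $C_S(R/\theta)^n$ pieces of diameter at most $\theta$ (Yomdin and Comte, 2004, Chapter 5). Semialgebraic maps do not increase dimension.

**Lemma 3.** *Let $G$ be a continuous linear map from $C^1(\mathcal X;\mathbb R^m)$ to an $n$-dimensional Euclidean space. Suppose that $\phi_1,\dots,\phi_n$ have $\mathcal H$-norm at most $C$ and $|\det(G\phi_1,\dots,G\phi_n)|\ge J>0$. Then $Gf$ has a density bounded by $C'/J$.*

*Proof.* Regard $G$ as an operator on $\mathcal H$, so that $\mathrm{Cov}(Gf)=GG^*$. Let $\Phi:\mathbb R^n\to\mathcal H$ send the $i$th basis vector to $\phi_i$. Then $GG^*-\|\Phi\|^{-2}(G\Phi)(G\Phi)^*$ is positive semidefinite. Hence $\det\mathrm{Cov}(Gf)\ge J^2\|\Phi\|^{-2n}$. ∎

The next lemma uses the usual penalization argument of variational analysis.

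**Lemma 4.** *Let $(x_0,y_0)\in\mathcal T_\eta$, $z_0\in\{x_0,y_0\}$ and $s>0$. There are $z\in\mathcal X$, $w\in\Sigma_m$, $\lambda\in\mathsf N(z)$ and $b\in\mathbb R^m$, with $w_jb_j=0$ for all $j$, such that*
$$|z-z_0|\le s/4,\qquad|\nabla f(z)w-\lambda|\le16\eta/s,\qquad\|f(z)-f(x_0)-b\|_\infty\le\eta.$$

*Proof.* The function $F=\Delta(x_0,\cdot)$ satisfies $F\le\eta$ and $F(z_0)\ge-\eta$. Let $z$ maximize $F(z)-32\eta|z-z_0|^2/s^2$ over $\mathcal X$. Comparison with $z_0$ gives $|z-z_0|\le s/4$ and $|F(z)|\le\eta$.

The KKT conditions for a minimum of smooth functions over a box give $w\in\Sigma_m$, supported on the indices attaining the minimum, and $\lambda\in\mathsf N(z)$, such that
$$\nabla f(z)w-\lambda=64\eta(z-z_0)/s^2.$$
Put $b=f(z)-f(x_0)-F(z)\mathbf 1$. ∎

### B.2 The cost of local comparisons

**Lemma 5.** *Let $r\le1$. Suppose that $N$ balls of radius $r$ cover all endpoints of the pairs in $\mathcal B$, and that $r^{\nu-1}\min\{r,|x-y|\}\le2\eta$ for all $(x,y)\in\mathcal B$. Then*
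$$M\big(\mathcal B,\eta/(8\sqrt\beta)\big)\le C\beta^{\nu+D/2}Nr^{-2\nu}.$$

*Proof.* Partition $\mathcal X$ into cubes of side $\varrho=1/\lceil C_1\sqrt\beta/r\rceil$, where $C_1$ is a large constant. For each cube $Q$ containing an endpoint, let $Q^*$ be the intersection of $\mathcal X$ with the concentric cube of side $3\varrho$. Put $n=\lfloor\nu\rfloor$. Evaluate each node of the equispaced $(n+1)^D$-point tensor grid of $Q^*$ exactly $\lceil\sigma^2\varrho^{-2\nu}\rceil$ times. At most $CN\beta^{D/2}$ cubes are used, so this batch has the stated size.

Let $\mathcal I$ be Lagrange interpolation on the grid of $Q^*$. For $x,y\in Q^*$ and scalar $g$, put
$$\Lambda g=(g-\mathcal Ig)(y)-(g-\mathcal Ig)(x).$$
The Lagrange basis functions are $C/\varrho$-Lipschitz and sum to one. Hence $|\Lambda g|\le C|x-y|\sup_{Q^*}|\nabla g|$. Also, $\Lambda$ annihilates polynomials of degree at most $n$. Applying the bound with and without subtracting a Taylor polynomial gives
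$$|\Lambda e^{i\omega\cdot}|\le C|x-y|\,|\omega|\min\{1,(\varrho|\omega|)^n\}.$$
Since $1<\nu<n+1$,
$$\mathrm{Var}(\Lambda f^j)\le C|x-y|^2\int|\omega|^{2-2\nu-D}\min\{1,(\varrho|\omega|)^{2n}\}\,d\omega\le C|x-y|^2\varrho^{2\nu-2}.$$

Interpolating the sample means instead of the true values adds noise with standard deviation at most $C(|x-y|/\varrho)\varrho^\nu$. Thus $\mathrm{sd}_\xi(x,y)\le C\varrho^{\nu-1}|x-y|$ for $x,y\in Q^*$. Taking $y$ to be a node shows that each $f^j(x)$ with $x\in Q^*$ has posterior standard deviation at most $C\varrho^\nu$.

Use the first estimate when $|x-y|\le\varrho$ and the second otherwise. For all $(x,y)\in\mathcal B$, we obtain
$$\mathrm{sd}_\xi(x,y)\le C\varrho^{\nu-1}\min\{\varrho,|x-y|\}\le2C\eta\varrho/r.$$
This is at most $\eta/(8\sqrt\beta)$ when $C_1$ is large. ∎

### B.3 Counting ties

Let $N(\eta,s,r)$ be the least number of balls of radius $r$ that cover the endpoints of all pairs $(x_0,y_0)\in\mathcal T_\eta$ with $|x_0-y_0|\ge s$.

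**Proposition 1.** *Let $0<s\le r\le1$, $0<\eta\le rs$ and $R\ge2$. Write $N=N(\eta,s,r)$ and $U=CR^C\log(2/r)$. Then:*

- *(a) $\mathbb E[N;\ \|f\|_{C^2}\le R]\le Ur^{1-m}$.*
- *(b) $\mathbb E[N;\ \|f\|_{C^2}\le R]\le Ur^{1-D}$.*
- *(c) If $\nu>3$, then $\mathbb E[N;\ \|f\|_{C^3}\le R]\le Ur^{1-m}\max\{r,\eta/s^2\}$.*

All three proofs follow one scheme. Lemma 4 attaches tuples of designs and multipliers to each tie; we call them *witnesses*. We split the deterministic set of possible tuples into pieces and fix one representative tuple in each piece. If a piece contains a witness, its representative approximately solves some equations that are linear in $f$. Each such piece accounts for at most $C$ balls. So $N$ is at most $C$ times the number of representatives that solve their equations, and Lemma 3 bounds the expectation of this number.

**Proof of (a).** Apply Lemma 4 to each endpoint separately. The triples $(z,w,\lambda)$ lie in finitely many affine spaces of dimension $D+m-1$, and witnesses have $|\lambda|\le CR$. Split these triples into $C(R/r)^{D+m-1}$ pieces of diameter at most $r$.

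If a piece contains a witness, its representative satisfies $|\nabla f(z)w-\lambda|\le CRr$. Lemma 3, applied with the maps $z\mapsto z_i\mathbf 1$, bounds the probability of this by $C(Rr)^D$. Multiplying the two bounds proves (a). ∎

**Proof of (b).** Keep $x=x_0$, and apply Lemma 4 to $y_0$ to obtain $(y,w,\lambda,b)$. Put $h=|y-x|\ge3s/4$, $u=(y-x)/h$ and $\bar b=b/h$. Then
$$\Big|\frac{f(y)-f(x)}h-\bar b\Big|\le Cr,\qquad|\nabla f(y)w-\lambda|\le Cr.\tag{6}$$
The pairs $(y,\lambda)$ range over a set of dimension $D$. Since $w_j\bar b_j=0$ for all $j$, the pairs $(w,\bar b)$ range over a set of dimension $m-1$. The direction $u$ adds $D-1$ dimensions. All entries of a witness are bounded by $CR$.

Divide the values of $h$ into $O(\log(2/r))$ ranges: $(0,\varrho]$ with $\varrho=r$, and $(\varrho/2,\varrho]$ with $\varrho=2r,4r,\dots$. By (F3), the tuples $(y,\lambda,w,\bar b,u,h)$ in one range, with $y-hu\in\mathcal X$, split into $CR^C\varrho\,r^{-(2D+m-1)}$ pieces of diameter at most $r$.

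The difference quotient equals $\int_0^1\partial_uf(y-thu)\,dt$, which is $CR$-Lipschitz in the tuple. So if a piece contains a witness, its representative satisfies (6) with $CRr$ in place of $Cr$.

Fix a representative and write $t(z)=u\cdot(z-x)$. Consider three groups of functionals: the difference quotient, the part of $\nabla f(y)w$ orthogonal to $u$, and its component along $u$. Test them on
$$t(z)\,e_j\quad(j\le m),\qquad\big(p\cdot(z-x)\big)\mathbf 1,\qquad t(z)(t(z)-h)\mathbf 1,$$
where $p$ runs over an orthonormal basis of $u^\perp$. The resulting matrix is triangular with diagonal $(1,\dots,1,h)$.

By Lemma 3, the representative solves its equations with probability at most $CR^Cr^{D+m}/\varrho$. In the first range, where $\varrho=r$, we obtain this bound by dropping the last functional and the last polynomial. Each range therefore contributes at most $CR^Cr^{1-D}$. ∎

**Proof of (c).** Put $\theta=\max\{r,\eta/s^2\}$. By (a), we may assume $\theta\le1$.

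*Step 1: the equations.* A *configuration* is a tuple $\Xi=(x,y,w,w',\lambda,\lambda',c)$ with

- $x\ne y$ in $\mathcal X$, and $w,w'\in\Sigma_m$;
- $\lambda\in\mathsf N(x)$ and $\lambda'\in\mathsf N(y)$;
- $c\in\mathbb R^m$, where $c_j=0$ whenever $w_jw'_j>0$.

For a configuration, define
$$h=|y-x|,\quad\rho=\sqrt{h^2+|w'-w|^2},\quad u=\frac{y-x}h,\quad a=\frac h\rho,\quad v=\frac{w'-w}\rho.$$
Note that $a^2+|v|^2=1$ and $v\cdot\mathbf 1=0$. Let $P_u$ and $P_{\mathbf 1}$ be the orthogonal projections onto $u^\perp$ and $\mathbf 1^\perp$. Define functionals $G_i$ and targets $Y_i$ by
$$\begin{aligned}
G_1g&=\nabla g(x)w,&Y_1&=\lambda,\\
G_2g&=P_u\big(\nabla g(y)w'-\nabla g(x)w\big)/\rho,&Y_2&=P_u(\lambda'-\lambda)/\rho,\\
G_3g&=P_{\mathbf 1}\big(g(y)-g(x)\big)/h,&Y_3&=P_{\mathbf 1}c/h,\\
G_4g&=w\cdot\big(g(y)-g(x)-h\,\partial_ug(x)\big)/h^2,&Y_4&=\big(w\cdot c-\lambda\cdot(y-x)\big)/h^2,\\
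G_5g&=w'\cdot\big(g(x)-g(y)+h\,\partial_ug(y)\big)/h^2,\qquad&Y_5&=\big(\lambda'\cdot(y-x)-w'\cdot c\big)/h^2.
\end{aligned}$$
Their dimensions are $D$, $D-1$, $m-1$, $1$ and $1$.

Given a tie with $|x_0-y_0|\ge s$, apply Lemma 4 to both endpoints. This yields $(x,w,\lambda,b)$ and $(y,w',\lambda',b')$. With $c=b'-b$, they form a witness configuration with $\rho\ge h\ge s/2$ and $\|f(y)-f(x)-c\|_\infty\le2\eta$. Hence
$$|G_1f-Y_1|\le Cr,\qquad|G_if-Y_i|\le C\eta/s^2\le C\theta\quad(2\le i\le5).\tag{7}$$
The bounds for $i=2,3$ also hold without the projections.

With $x_t=x+thu$, Taylor's formula gives
$$\begin{aligned}
G_2g&=P_u\Big(\nabla g(y)v+a\int_0^1\nabla^2(w\cdot g)(x_t)\,u\,dt\Big),&G_3g&=P_{\mathbf 1}\int_0^1\partial_ug(x_t)\,dt,\\
G_4g&=\int_0^1(1-t)\,\partial_u^2(w\cdot g)(x_t)\,dt,&G_5g&=\int_0^1t\,\partial_u^2(w'\cdot g)(x_t)\,dt.
\end{aligned}\tag{8}$$
Define the *shape* of a configuration as
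$$\zeta=\big(u,\ a,\ v,\ (\lambda'-\lambda)/\rho,\ c/h,\ Y_4,\ Y_5\big).$$
On the event $\|f\|_{C^3}\le R$, (7) and (8) show that witnesses satisfy $|\Xi|+|\zeta|\le CR$. From now on we consider only configurations that obey this bound. By (8), each $G_if-Y_i$ is $CR$-Lipschitz in $(\Xi,\zeta)$. No inverse power of $h$ or $\rho$ enters this constant.

*Step 2: the number of pieces.* Divide the values of $\rho$ into ranges: $(0,\varrho]$ with $\varrho=\theta$, and $(\varrho/2,\varrho]$ with $\varrho=2\theta,4\theta,\dots$. Put $n=2D+2m-2$. We claim that the configurations in one range split into $CR^C\varrho\,\theta^{-n}$ pieces, on each of which $(\Xi,\zeta)$ varies by at most $CR\theta$.

The *type* of a configuration records the supports $I$ of $w$ and $J$ of $w'$. It also records whether each $x_i$ and $y_i$ is $0$, $1$ or interior. There are finitely many types. The configurations of one type lie in the affine space $E$ defined by the equalities of that type, and
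$$\dim E=2D+(|I|-1)+(|J|-1)+(m-|I\cap J|)\le n.$$

Suppose first that $I\cap J=\emptyset$, or that $\{x_i,y_i\}=\{0,1\}$ for some $i$. Then $\varrho\ge\rho\ge m^{-1/2}$. The claim follows by applying (F3) to the graph of the semialgebraic map $\Xi\mapsto\zeta$.

For the remaining types, consider the linear map
$$\partial\Xi=(y-x,\ w'-w,\ \lambda'-\lambda,\ c).$$
It vanishes at some point of $E$. To see this, take $x=y$ with the prescribed boundary coordinates, $w=w'=e_j$ for some $j\in I\cap J$, and $\lambda=\lambda'=0$, $c=0$. Hence $\partial E$ is a linear space, of some dimension $n'\ge1$. For a fixed linear map $S$, every $\Xi\in E$ can be written as
$$\Xi=\Xi_0+S\,\partial\Xi,\qquad\Xi_0\in E\cap\ker\partial,$$
and the affine space $E\cap\ker\partial$ has dimension at most $n-n'$.

For these types, the constraints on a configuration give
$$\begin{aligned}
w\cdot c&=-\sum_{j\notin J}(w'_j-w_j)c_j,&\lambda\cdot(y-x)&=-\sum_{i:\,0<y_i<1}(\lambda'_i-\lambda_i)(y_i-x_i),\\
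w'\cdot c&=\sum_{j\notin I}(w'_j-w_j)c_j,&\lambda'\cdot(y-x)&=\sum_{i:\,0<x_i<1}(\lambda'_i-\lambda_i)(y_i-x_i).
\end{aligned}$$
For the identity involving $\lambda\cdot(y-x)$, note that if $y_i\in\{0,1\}$, then either $x_i=y_i$ or $\lambda_i=0$. The one involving $\lambda'\cdot(y-x)$ is symmetric.

Thus $\zeta$ is a semialgebraic function of $\partial\Xi$ alone, and it is invariant under positive scaling of $\partial\Xi$. It therefore ranges over a semialgebraic set of dimension at most $n'-1$.

Now split the values of $\Xi_0$, $\zeta$ and $\rho$ separately at scale $\theta$. The number of pieces is at most
$$C(R/\theta)^{n-n'}(R/\theta)^{n'-1}(\varrho/\theta).$$
Since $\partial\Xi=\rho\,\big(au,\ v,\ (\lambda'-\lambda)/\rho,\ a\,c/h\big)$, the configuration varies by at most $CR\theta$ on each piece. This proves the claim.

We refine once more. Within a type, $(x,w,\lambda)$ lies in an affine space of dimension $D+m-1$. Split each piece so that this triple varies by at most $r$. The total number of pieces in the range becomes at most
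$$CR^C\varrho\,\theta^{-n}(\theta/r)^{D+m-1}.\tag{9}$$
If a piece contains a witness, its representative satisfies (7) with $CR^2$ in place of $C$.

Each piece locates $x$ to within $r$. Exchanging the two endpoints and negating $c$ turns a witness into another witness. So these pieces account for both endpoints of every tie.

*Step 3: the probability for one piece.* Fix a representative. Write $t=t(z)=u\cdot(z-x)$ and $\tilde v=v-(w\cdot v)\mathbf 1$. Then $w\cdot\tilde v=0$ and $w'\cdot\tilde v=\rho|v|^2$. Let $p$ and $e$ run over orthonormal bases of $u^\perp$ and $\mathbf 1^\perp$. Direct substitution, using $\rho|v|^2+ah=\rho$, gives the following values.

| $\phi(z)$ | $G_1\phi$ | $G_2\phi$ | $G_3\phi$ | $G_4\phi$ | $G_5\phi$ |
|---|---|---|---|---|---|
| $(z_i-x_i)\mathbf 1$ | $e_i$ | $0$ | $0$ | $0$ | $0$ |
| $(p\cdot(z-x))(\tilde v+at\mathbf 1)$ | $0$ | $p$ | $0$ | $0$ | $0$ |
| $t\,(e-(w\cdot e)\mathbf 1)$ | $0$ | $0$ | $e$ | $0$ | $0$ |
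| $t^2\mathbf 1$ | $0$ | $0$ | $0$ | $1$ | $1$ |
| $t(t-h)(\tilde v+at\mathbf 1)$ | $0$ | $0$ | $0$ | $0$ | $\rho$ |

These polynomials have degree at most three and bounded coefficients, and the determinant is $\rho$. By Lemma 3, the representative solves its equations with probability at most
$$CR^Cr^D\theta^{D+m}/\varrho.\tag{10}$$
In the first range, where $\varrho=\theta$, we obtain (10) by dropping $G_5$ and the last polynomial.

The product of (9) and (10) is $CR^Cr^{1-m}\theta$. Summing over the $O(\log(2/r))$ ranges proves (c). ∎

### B.4 The final step of the proof of Theorem 2

Accuracy follows from Theorem 1. Put $L=\log\frac1{\epsilon\delta}$, so that $\beta\le CL$. Let $n=3$ if $\nu>3$, and $n=2$ otherwise. By (F1), we can choose $R=C\sqrt L$ with $\mathbb P(\|f\|_{C^n}>R)\le\epsilon^{D+3}$.

Bound (3) with $\bar D=D+1$ gives $\tau\le CL^C\epsilon^{-D-3}$ on every run. Hence the runs on which $\|f\|_{C^n}>R$, or on which (2) fails, contribute at most $CL^C$ to $\mathbb E\,\tau$. By (5), rounds $0$ and $1$ also cost at most $CL^C$.

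Fix a round $k\ge2$ and put $\eta=2\eta_k\in[\epsilon,1)$, so that $t_k=\eta/(8\sqrt\beta)$. Define
$$s_i=2^{-i}\eta^{1/\nu},\qquad r_i=(\eta/s_i)^{1/(\nu-1)}\qquad(0\le i\le i_*),$$
where $i_*\le CL$ is the last index with $s_i\ge\eta$. Then
$$s_i\le\eta^{1/\nu}=r_0\le r_i\le1,\qquad\eta/s_i=r_i^{\nu-1}\le r_i.$$
So Proposition 1 applies to $(\eta,s_i,r_i)$.

Split $\mathcal T_\eta$ by distance. Class $0$ has $|x-y|\ge s_0$, and class $i\ge1$ has $s_i\le|x-y|<2s_i$. The remaining pairs have $|x-y|<2\eta$, and they cost at most $CL^C$ by Lemma 5 with $r=1$.

Class $i$ satisfies the hypothesis of Lemma 5 with $r=r_i$. It therefore costs at most $CL^Cr_i^{-2\nu}N(\eta,s_i,r_i)$. On the event $\|f\|_{C^n}\le R$, parts (a) and (b) bound its expected cost by
$$CL^Cr_i^{-2\nu-\min\{D-1,m-1\}}\le CL^C\eta^{-2-\min\{D-1,m-1\}/\nu}.$$
If $\nu>3$, we can also use part (c). Since $\eta/s_i^2=r_i^{2\nu-2}/\eta$, it gives
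$$CL^C\big(r_i^{-2\nu-(m-2)}+\eta^{-1}r_i^{-m-1}\big)\le CL^C\big(\eta^{-2-(m-2)/\nu}+\eta^{-1-(m+1)/\nu}\big).$$
The second term is at most the first because $3/\nu\le1$. Summing over the $O(L)$ classes and $O(L)$ rounds proves the theorem. ∎

## C The proof of Theorem 3

Put $q=\min\{D,m-1\}$. We construct an open set of functions whose Pareto sets are cut off along a $(q-1)$-dimensional family of ties. We then show that an algorithm must resolve most of these ties.

### C.1 A stable family of ties

Let $A=[0,1/2]^D$, $B=\{x\in\mathcal X:x_1\ge4/5\}$, $o=\frac14\mathbf 1$ and $\ell_0=-1/(400q)$. Put $p_{i+1}=o+e_i/10$ for $1\le i\le q$, and $p_j=o$ for all other $j\le m$.

Choose smooth functions $\psi_1,\psi_2$ with values in $[0,1]$ as follows. The function $\psi_1$ vanishes on $\mathcal X\setminus B$ and equals $1$ where $x_1=1$. The function $\psi_2$ vanishes on $A$ and equals $1$ on $B$. Define
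$$f_0^1(x)=-(1-\psi_1(x))|x-o|^2+\psi_1(x)\ell_0,\qquad f_0^j(x)=-|x-p_j|^2+3D\psi_2(x)\quad(j\ge2).$$

Let $\mathcal U=\{g:\|g-f_0\|_{C^2}<\iota\}$, where $\iota>0$ is a small constant. By (F2), $f_0\in\mathcal H$. The support of a centered Gaussian measure on a separable Banach space contains its Cameron–Martin space (Bogachev, 1998). Hence $\mathbb P(f\in\mathcal U)>0$.

For $g\in\mathcal U$, let $\ell(g)=\max_Bg^1$, attained at $y_g\in B$. Outside $A$ we have $|x-o|^2\ge1/16$. So, for small $\iota$,
$$|\ell(g)-\ell_0|<\iota,\qquad g^1\le\ell(g)\text{ outside }A,\qquad g^j(y_g)\ge1+\max_Ag^j\quad(j\ge2).\tag{11}$$

**Lemma 6.** *For small $\iota$, the following holds. For every $g\in\mathcal U$ and $\kappa\in\Sigma_q$, there are $t\in[1/(4\sqrt q),3/4]$ and $x=x(g,\kappa)\in[1/5,2/5]^D$ such that, with $w=(1-t,t\kappa,0,\dots,0)$,*
$$g^1(x)=\ell(g),\qquad w\cdot g(z)\le w\cdot g(x)-|z-x|^2/2\quad(z\in A).\tag{12}$$
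*Moreover, for $g,\tilde g\in\mathcal U$ and $\kappa,\kappa'\in\Sigma_q$,*
$$|x(g,\kappa)-x(\tilde g,\kappa)|^2\le C\|g-\tilde g\|_\infty,\qquad|\kappa-\kappa'|\le C|x(g,\kappa)-x(g,\kappa')|.\tag{13}$$

*Proof.* Regard $\kappa$ as a vector in $\mathbb R^D$ by appending zeros. On $A$, the function $w\cdot f_0$ has Hessian $-2I$ and maximizer $o+t\kappa/10$. So $w\cdot g$ is $1$-strongly concave on $A$. Its maximizer depends continuously on $t$ and lies within $C\sqrt\iota$ of $o+t\kappa/10$.

The value of $g^1$ at this maximizer is $-t^2|\kappa|^2/100+O(\sqrt\iota)$. Since $1/q\le|\kappa|^2\le1$, this value is above $\ell(g)$ at $t=1/(4\sqrt q)$ and below $\ell(g)$ at $t=3/4$. The intermediate value theorem gives (12).

Write $x=x(g,\kappa)$ and $\tilde x=x(\tilde g,\kappa)$. Then $|g^1(x)-g^1(\tilde x)|\le2\|g-\tilde g\|_\infty$. Dividing the inequality in (12) by $t$ gives
$$\sum_{i\le q}\kappa_i\big(g^{i+1}(\tilde x)-g^{i+1}(x)\big)\le C\|g-\tilde g\|_\infty-|x-\tilde x|^2/2.$$
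Adding the same inequality with $g$ and $\tilde g$ exchanged proves the first part of (13). Taking $\tilde g=g$ shows that $x(g,\kappa)$ is unique. By compactness, it is then jointly continuous.

For the second part, let $x',t',w'$ correspond to $(g,\kappa')$. Both maximizers are interior, so $\nabla g(x)w=\nabla g(x')w'=0$. Hence $|\nabla g(x)(w-w')|\le C|x-x'|$. On the other hand,
$$\nabla f_0(x)(w-w')=(t\kappa-t'\kappa')/5,\qquad|w-w'|\le C|t\kappa-t'\kappa'|.$$
For small $\iota$, it follows that $|t\kappa-t'\kappa'|\le C|x-x'|$. Summing coordinates bounds $|t-t'|$ in the same way. Since $t$ is bounded below, the claim follows. ∎

**Lemma 7.** *Let $g\in\mathcal U$ and $x=x(g,\kappa)$. Let $\psi:\mathcal X\to[0,1]$ be continuous and supported in $A$, with $\psi(x)=1$. Put $\phi=7\epsilon\psi\mathbf 1$. Then no set is $\epsilon\mathbf 1$-accurate for both $g+\phi$ and $g-\phi$.*

*Proof.* Suppose that $\hat P$ is accurate for $g+\phi$. By (P2), some $z\in\hat P$ satisfies
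$$g^j(z)-g^j(x)\ge7\epsilon(1-\psi(z))-\epsilon\ge-\epsilon\qquad\text{for all }j.\tag{14}$$
If $z\notin A$, then $g^1(z)\ge\ell(g)+6\epsilon$, contrary to (11). So $z\in A$, and (12) gives $w\cdot(g(z)-g(x))\le0$.

Combining this with (14) yields $7\epsilon\psi(z)\ge6\epsilon$. Since $w_1\ge1/4$, it also yields $g^1(z)-g^1(x)\le3\epsilon$. Therefore $(g-\phi)^1(z)\le\ell(g)-3\epsilon$. By (11),
$$(g-\phi)(z)+2\epsilon\mathbf 1\preceq(g-\phi)(y_g).$$
So $\hat P$ violates (P1) for $g-\phi$. ∎

### C.2 The change of measure

Let $L=\log(1/\epsilon)$ and $r=(\epsilon L)^{1/\nu}$. Consider the cubes $Q$ of a grid of side $r$ that meet $[1/5,2/5]^D$. For small $\epsilon$, the concentric cubes $3Q$ lie in $A$.

Let $\psi_Q$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$, equal to $1$ on $Q$ and supported in $3Q$. Put $\phi_Q=7\epsilon\psi_Q\mathbf 1$. By (F2), $\|\phi_Q\|_{\mathcal H}\le C/L$.

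First consider an algorithm that makes at most $T=c(\epsilon L)^{-2}r^{1-q}$ evaluations. This is the value of $T$ in the theorem. Condition on its internal randomness and its data. Let $\Pi$ be the posterior, and let $W$ be the set of functions for which the output is not accurate.

The measure $\Pi$ is Gaussian. If $x_1,x_2,\dots$ are the evaluated designs, its squared Cameron–Martin norm is
$$\|\phi\|_{\mathcal H}^2+\sigma^{-2}\sum_i|\phi(x_i)|^2.$$
Call $Q$ *light* if at most $(\epsilon L)^{-2}$ evaluations lie in $3Q$. At most $Cc\,r^{1-q}$ cubes are not light. For a light cube, $\phi_Q$ has posterior Cameron–Martin norm $\varrho\le C/L$.

By the Cameron–Martin formula, the shift of $\Pi$ by $\pm\phi_Q$ has density $\exp(\varrho V-\varrho^2/2)$ with respect to $\Pi$, where $V$ is standard normal under $\Pi$. Split according to whether $\varrho V\le1$. For every measurable set $E$, this gives
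$$\Pi\{g:g\pm\phi_Q\in E\}\le e\,\Pi(E)+\mathbb P(V>\varrho^{-1}-\varrho)\le e\,\Pi(E)+e^{-L^2/C}.\tag{15}$$

Fix $\kappa$, and let $E_Q=\{g\in\mathcal U:x(g,\kappa)\in Q\}$. By Lemma 7, each $g\in E_Q$ has $g+\phi_Q\in W$ or $g-\phi_Q\in W$. So, for light $Q$, (15) gives
$$\Pi(E_Q)\le e\sum_\pm\Pi\big(W\cap(E_Q\pm\phi_Q)\big)+2e^{-L^2/C}.$$

The sets $E_Q+\phi_Q$ have bounded overlap. Indeed, suppose that $g+\phi_Q=\tilde g+\phi_{Q'}$ with $g\in E_Q$ and $\tilde g\in E_{Q'}$. Then $\|g-\tilde g\|_\infty\le14\epsilon$. By (13), the cubes $Q$ and $Q'$ are within distance $C\sqrt\epsilon\le Cr$. The same argument applies to the sets $E_Q-\phi_Q$. Summing over the light cubes, we obtain
$$\Pi\{g\in\mathcal U:\ x(g,\kappa)\text{ lies in a light cube}\}\le C\,\Pi(W)+Cr^{-D}e^{-L^2/C}.\tag{16}$$

Now draw $\kappa$ uniformly from $\Sigma_q$. For each $g\in\mathcal U$, the second part of (13) shows that $x(g,\kappa)$ falls in a given cube with probability at most $Cr^{q-1}$. If $c$ is small, it therefore falls in a light cube with probability at least $1/2$.

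Average (16) over $\kappa$, and then over the data and the internal randomness. This gives
$$\tfrac12\,\mathbb P(f\in\mathcal U)\le C\,\mathbb P(\hat P\text{ is not accurate})+Cr^{-D}e^{-L^2/C}.$$
The last term tends to zero as $\epsilon\to0$. Hence there is $\delta_0>0$ such that, for small $\epsilon$, every algorithm with at most $T$ evaluations fails with probability at least $2\delta_0$.

Finally, take any algorithm with failure probability at most $\delta_0$. Stop it, with an arbitrary output, if it asks for more than $T$ evaluations. The stopped algorithm fails with probability at most $\delta_0+\mathbb P(\tau>T)$. Therefore $\mathbb P(\tau>T)\ge\delta_0$. ∎
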